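\documentclass[aps,pra,reprint,amsmath,amssymb,nofootinbib]{revtex4-1}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\begin{document}

\title{Energy cost of saturating the information bound for entropy production in thermal relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The detailed fluctuation theorem bounds the Shannon information of the entropy production in terms of its mean. We determine how far this bound can be improved for Markovian relaxation between two temperatures, assuming detailed balance, a spectrum bounded from below and finite mean energy. Let $K$ be the mean energy above the bottom of the spectrum times the difference of inverse temperatures. In the continuous domain the bound is never attained. At fixed mean entropy production, coming within $\delta$ of it requires $K\geq\ln\ln(1/\delta)-O(1)$, and we construct ergodic processes that match this cost up to an additive constant. On a lattice of any spacing $a$, and for any positive mean, we construct a quantum ladder with designed degeneracies and rates that attains the bound exactly in finite time. The least energy needed for this is $K=\ln(1/a)+O(1)$ as $a\to0$.
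\end{abstract}
\maketitle

{\bf \emph{Introduction -}} When a small system prepared at one temperature is put in contact with a reservoir at another, the entropy production $\Sigma$ varies from run to run. Its distribution obeys the detailed fluctuation theorem (DFT) \cite{JW,Ramezani},
\begin{equation}
\label{DFT}
P(\Sigma)=e^{\Sigma}P(-\Sigma).
\end{equation}
This symmetry alone restricts the moments of $\Sigma$ \cite{Merhav}, the precision of currents \cite{Hasegawa,Timpanaro} and the rate of dissipation \cite{SalazarCR}.

Salazar \cite{Salazar} showed that it also restricts information. For a given mean $\mu=\langle\Sigma\rangle>0$, the differential entropy of a density satisfies $h[\Sigma]\leq m(\mu)$, and the Shannon entropy on a given discrete support satisfies $H[\Sigma]\leq M(\mu)$. In both cases the bound is the entropy of the maximal distribution
\begin{equation}
\label{maximal}
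P_M(\Sigma)=\frac{e^{\Sigma/2-\lambda\psi(\Sigma)}}{Z},\qquad \psi(\Sigma)=\frac{\Sigma}{2}\tanh\frac{\Sigma}{2},
\end{equation}
with $\lambda$ fixed by $\mu$. In that work a relaxing nanoparticle comes close to the bound, and a relaxing bosonic mode reaches it in the limit of large level spacing. Exact saturation is also reported for a composite swap engine, but that example needs a correction, given below. The paper ends with the expectation that real dynamics will impose further constraints. To our knowledge, their effect on the information bound has not been determined.

Here we determine it for thermal relaxation. A \emph{relaxation process} has a state $\xi$ in a standard Borel space, an energy $E(\xi)\geq0$, and Gibbs states $\pi_1,\pi_2$ at inverse temperatures $\beta_1\neq\beta_2$. It starts in $\pi_1$ and evolves for a time $t$ under a Markov semigroup $\Pi_s$ with detailed balance, meaning that $\pi_2(d\xi)\Pi_s(\xi,d\xi')$ is symmetric. This covers overdamped Langevin dynamics in a potential and Pauli master equations for one thermal bath, as well as the nanoparticle and bosonic models of Ref.~\cite{Salazar}. Put $X=|\beta_2-\beta_1|E$. Let $X_+$ be its initial value for cooling and its final value for heating, and let $X_-$ be its value at the other end. Then
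\begin{equation}
\Sigma=X_+-X_-,\qquad K:=\langle X_+\rangle .
\end{equation}
We assume $K<\infty$. The \emph{deficit} is $\delta=m(\mu)-h[\Sigma]$ on the real line and $\delta=M(\mu)-H[\Sigma]$ on the lattice $a\mathbb Z$. Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\mu$ and, on a lattice, on an arbitrary upper limit $a_0$ for $a$. We prove three results.

(i) Every relaxation process for which $\Sigma$ has a density obeys
\begin{equation}
\label{main1}
h[\Sigma]\leq m(\mu)-\tfrac12\exp\big[-25(4\lambda+\mu)e^{K}\big].
\end{equation}

(ii) Let $\mu>0$, $\beta_2>\beta_1>0$ and $t>0$. For every $K_*\geq C$ there is an ergodic relaxation process with $K\leq K_*$ whose entropy production has a density, has mean exactly $\mu$, and satisfies
\begin{equation}
\label{main2}
h[\Sigma]\geq m(\mu)-\exp\big[-c\,e^{K_*}\big].
\end{equation}

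(iii) Let $\mu,\beta_1,\beta_2,t$ be as in (ii), and let $0<a\leq a_0$. There is an irreducible Pauli master equation with detailed balance and bounded rates, on equally spaced levels of finite degeneracy, for which $\Sigma\in a\mathbb Z$ has mean $\mu$ and
\begin{equation}
\label{main3}
H[\Sigma]=M(\mu),\qquad K\leq\ln(1/a)+C .
\end{equation}
Conversely, every relaxation process that attains $M(\mu)$ on $a\mathbb Z$ has $K\geq\ln(1/a)-C$.

Thus, on the line and on every lattice, no better bound in terms of the mean alone holds for relaxation. The continuous bound is nevertheless always strict. The correction in (\ref{main1}) is extremely small, and (\ref{main2}) shows that it has to be: only the constant multiplying $e^K$ can be improved. The situation resembles the finite-size corrections to Landauer's principle \cite{ReebWolf}, with mean energy as the resource.

The obstruction is the Paley--Wiener condition \cite{PW}. Khalfin used it to exclude exponential decay in quantum systems with a ground state \cite{Khalfin}, and it has since been applied to spectral form factors \cite{delCampo} and positive observables \cite{Facchi}. We show that detailed balance imposes this condition on the statistics of heat, and that $P_M$ violates it by a logarithmic divergence.

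{\bf \emph{Formalism -}} In this section we prove (i) and the converse in (iii). The DFT gives $\langle\psi(\Sigma)\rangle=\mu/2$ \cite{Merhav,Salazar}, so $\ln P_M$ has the same average under $P$ and $P_M$. As noted in Ref.~\cite{Salazar}, the deficit is therefore a relative entropy,
\begin{equation}
\label{KL}
\delta=D(P\|P_M).
\end{equation}
On the line or on $a\mathbb Z$, the mean of $P_M$ has $\lambda$-derivative $-2\,\mathrm{var}(\psi)$ and falls from $\infty$ to $0$ as $\lambda$ runs over $(1,\infty)$. By convergence of Riemann sums it is jointly continuous in $\lambda$ and $a\geq0$, where $a=0$ stands for the line. Hence, for fixed $\mu$ and $0<a\leq a_0$, the parameter $\lambda$ stays in a compact subset of $(1,\infty)$, and $c\leq aZ\leq C$.

We first use a standard property of reversible processes. Let $\zeta$ be the state at time $t/2$. Since $\pi_1\propto e^{\pm X}\pi_2$, with the upper sign for cooling, detailed balance makes the joint law of $(\xi_0,\zeta,\xi_t)$ proportional to
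\[
\pi_2(d\zeta)\,e^{\pm X(\xi_0)}\Pi_{t/2}(\zeta,d\xi_0)\,\Pi_{t/2}(\zeta,d\xi_t).
\]
Given $\zeta$, the variables $X_+$ and $X_-$ are thus independent. Their laws are proportional to $e^{x/2}r_\zeta(dx)$ and $e^{-x/2}r_\zeta(dx)$, for a single probability measure $r_\zeta$ on $[0,\infty)$. In particular, (\ref{DFT}) holds.

Let $\phi_\zeta(k)=\int e^{ikx}r_\zeta(dx)$ and $b_\zeta=\langle e^{-\Sigma/2}|\zeta\rangle$. Then
\begin{equation}
\label{G}
G(k):=\Big\langle\frac{\cos k\Sigma}{\cosh(\Sigma/2)}\Big\rangle
=\big\langle e^{(ik-1/2)\Sigma}\big\rangle
=\big\langle b_\zeta|\phi_\zeta(k)|^2\big\rangle ,
\end{equation}
where we used the DFT and then the conditional independence. Jensen's inequality gives $\ln b_\zeta\geq-\langle\Sigma|\zeta\rangle/2$, and a second application gives
\begin{equation}
\label{Jensen}
\big\langle-\ln|\phi_\zeta(k)|^2\big\rangle\geq\big[-\ln G(k)-\mu/2\big]_+ .
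\end{equation}
The positive part may be taken because $|\phi_\zeta|\leq1$.

The lower bound on the spectrum enters now. The function $\phi_\zeta$ is bounded and analytic in the upper half-plane and continuous up to the real axis. For such functions the Poisson--Jensen inequality \cite{Garnett} reads
\[
\ln|\phi_\zeta(iy)|\leq\frac{y}{\pi}\int_{-\infty}^{\infty}\frac{\ln|\phi_\zeta(k)|}{k^2+y^2}\,dk,\qquad y>0 .
\]
The left side is at least $-y\int x\,r_\zeta(dx)\geq-y\langle X_+|\zeta\rangle$, since tilting by $e^{x/2}$ raises the mean. Divide by $-y$ and let $y\to0$. Monotone convergence and the evenness of $|\phi_\zeta|$ give
\[
\frac1\pi\int_0^\infty\frac{-\ln|\phi_\zeta(k)|^2}{k^2}\,dk\leq\langle X_+|\zeta\rangle .
\]
Averaging over $\zeta$, inserting (\ref{Jensen}) and setting $u=\pi k$, we obtain an inequality valid for every relaxation process,
\begin{equation}
\label{energy}
K\geq\int_0^\infty\Big[-\ln G(u/\pi)-\frac{\mu}{2}\Big]_+\frac{du}{u^2}.
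\end{equation}

Next we show that the function $G_M$ belonging to $P_M$ decays exponentially. Let $\hat g(k)=\int e^{ik\Sigma-\lambda\psi(\Sigma)}d\Sigma$. For $\Sigma/2=s+iv$ with $0\leq v<\pi/2$,
\[
\mathrm{Re}\,\psi=\frac{s\sinh2s-v\sin2v}{\cosh2s+\cos2v}\geq s\tanh s-v\tan v .
\]
Shifting the contour gives $|\hat g(k)|\leq\hat g(0)e^{-2vk+\lambda v\tan v}$. For $k\geq\lambda/\pi$, take $v=\pi/2-\sqrt{\pi\lambda/(4k)}$ and use $v\tan v\leq\pi/(\pi-2v)$. The result is
\begin{equation}
\label{decay}
|\hat g(u/\pi)|\leq\hat g(0)\,e^{-u+2\sqrt{\lambda u}} .
\end{equation}
This holds for all $u\geq0$, since the exponent is nonnegative when $u<\lambda$.

Suppose that a relaxation process satisfies $G(u/\pi)\leq Be^{-u+2\sqrt{\lambda u}}$ for $0\leq u\leq\Lambda$, with $B\geq1$. Restricting (\ref{energy}) to $[u_0,\Lambda]$, with $u_0=4\lambda+\mu$, yields
\begin{equation}
\label{cost}
K\geq\ln\frac{\Lambda}{u_0}-4\sqrt{\frac{\lambda}{u_0}}-\frac{\ln B+\mu/2}{u_0}.
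\end{equation}
If $\Lambda\leq u_0$, this is trivially true.

On the real line, $G_M=\hat g/Z$ and $G_M(0)\leq1$. The first observable in (\ref{G}) is bounded by one, so (\ref{KL}) and Pinsker's inequality give $|G-G_M|\leq\sqrt{2\delta}$. If $\delta=0$, then (\ref{cost}) holds for every $\Lambda$, which contradicts $K<\infty$. If $0<\delta<1/2$, it holds with $B=2$ and $\Lambda=-\frac12\ln(2\delta)$. The two subtracted terms then total at most $5/2$, so
\[
\ln\frac{1}{2\delta}\leq2e^{5/2}u_0e^K\leq25(4\lambda+\mu)e^K .
\]
For $\delta\geq1/2$ there is nothing to show. This proves (i).

On the lattice, $\delta=0$ means $P=P_M$, and Poisson summation gives
\[
G(k)=\frac{1}{aZ}\sum_{n\in\mathbb Z}\hat g(k+2\pi n/a).
\]
For $0\leq k\leq1/a$ and $n\neq0$ we have $|k+2\pi n/a|\geq5|n|/a$. By (\ref{decay}), $|\hat g(k)|\leq Ce^{-\pi|k|/2}$, so the terms $n\neq0$ total at most $Ce^{-5\pi/(2a)}\leq Ce^{-\pi k}$. Thus (\ref{cost}) applies with $B=C$ and $\Lambda=\pi/a$. This gives $K\geq\ln(1/a)-C$, the converse in (iii).

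{\bf \emph{Structure of the maximal distribution -}} Both constructions rest on the factorization
\begin{equation}
\label{factor}
e^{-\lambda\psi(\Sigma)}=\frac{\kappa(\Sigma)}{\cosh^{\lambda}(\Sigma/2)},\qquad
\kappa(\Sigma)=\int e^{-U\Sigma^2/4}\nu(dU),
\end{equation}
in which $\nu$ is a probability measure on $[0,\infty)$.

To prove it we use the classical link between hyperbolic and theta functions \cite{BPY}. Put $c_j=(j+\frac12)\pi$ and $\vartheta(U)=\sum_{j\geq0}e^{-c_j^2U}$. The expansions $y\tanh y=\sum_j2y^2/(y^2+c_j^2)$ and $\ln\cosh y=\sum_j\ln(1+y^2/c_j^2)$ give
\begin{gather}
\label{levy}
y\tanh y-\ln\cosh y=\int_0^\infty(1-e^{-Uy^2})\,\ell(U)\,dU,\\
\ell(U)=\sum_{j\geq0}\Big(2c_j^2-\frac1U\Big)e^{-c_j^2U}=-\frac{2}{\sqrt U}\frac{d}{dU}\big[\sqrt U\vartheta(U)\big].\nonumber
\end{gather}
By Poisson summation and Gauss's product formula,
\[
2\sqrt{\pi U}\,\vartheta(U)=\sum_{n\in\mathbb Z}(-1)^ne^{-n^2/U}=\prod_{n\geq1}\frac{1-e^{-n/U}}{1+e^{-n/U}} .
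\]
Every factor decreases with $U$, so $\ell\geq0$. Letting $y\to\infty$ in (\ref{levy}) shows that $\int\ell=\ln2$. Exponentiating (\ref{levy}) at $y=\Sigma/2$ proves (\ref{factor}), with $\nu=2^{-\lambda}\sum_{n\geq0}\lambda^n\ell^{*n}/n!$. The term $n=0$ is an atom at $U=0$, and the term $n=1$ gives
\begin{equation}
\label{nulower}
\nu(dU)\geq2^{-\lambda}e^{-\pi^2U/4}\,dU\qquad(U\geq1).
\end{equation}

The hyperbolic factor in (\ref{factor}) is an autocorrelation. With $\gamma(x)=\exp(-\lambda x/2-e^{-x})$,
\begin{equation}
\label{gumbel}
\int\gamma(y+\Sigma)\gamma(y)\,dy=\frac{\Gamma(\lambda)}{[2\cosh(\Sigma/2)]^{\lambda}} .
\end{equation}
On the line, $P_M$ is therefore the law of $x-y$ under the probability density
\begin{equation}
\label{q}
q(x,y)=A\,e^{(x-y)/2}\gamma(x)\gamma(y)\kappa(x-y),
\end{equation}
where $A=2^\lambda/[\Gamma(\lambda)Z]$. Since $\kappa\leq1$ and $\lambda>1$, the average of $|x|$ under $q$ is at most $C$. Moreover, for $L\geq0$ and $I_L=[-L,e^L]$,
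\begin{equation}
\label{tail}
q\big(\mathbb R^2\setminus I_L^2\big)\leq Ce^{-ce^L}.
\end{equation}
The energies $x,y$ in (\ref{q}) are unbounded below, but placing a ground state at $-L$ discards only a doubly exponentially small probability.

The factor $\kappa$ has the following \emph{approximation property}, as does any nonzero finite positive mixture of the functions $e^{-U\Sigma^2/4}$. For every compact interval $I$ and every $\eta\in(0,1)$, there are finitely many smooth functions $f_j>0$ with
\begin{equation}
\label{approx}
(1-\eta)\kappa(x-y)\leq\sum_jf_j(x)f_j(y)\leq\kappa(x-y)\quad\text{on }I^2 .
\end{equation}
Indeed, $U=0$ contributes a constant, and for $U>0$
\[
e^{-U(x-y)^2/4}=\sqrt{U/\pi}\int e^{-U(x-z)^2/2}e^{-U(y-z)^2/2}dz .
\]
Finite sums approximate the integrals over $U$ and $z$ uniformly on $I^2$. There $\kappa$ is bounded away from zero, so a slight rescaling gives (\ref{approx}).

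Each product term can be realized by thermalization. Define a \emph{cell} to be a compact interval, or a finite set, of values of $X\geq0$, carrying a function $\rho_j>0$. Put
\begin{equation}
\label{cell}
q_j(x,y)=e^{(x-y)/2}\rho_j(x)\rho_j(y),\quad w_j(x)=\int q_j(x,y)\,dy,
\end{equation}
with a sum in the finite case. The \emph{mass} of the cell is the total weight of $q_j$, and its \emph{contribution} is the image of $q_j$ under $\Sigma=x-y$.

Given cells of total mass one and $\beta_2>\beta_1$, take their disjoint union as state space, with density of states $e^{\beta_1E}w_j$ in cell $j$. Then $\pi_1$ has density $w_j$, and $\pi_2$ conditioned on cell $j$ has density proportional to $e^{-x/2}\rho_j(x)$. If the system thermalizes within its initial cell, $(X_+,X_-)$ has the law $\sum_jq_j$, and $P$ is the sum of the contributions.

{\bf \emph{Application to energy diffusion -}} We now prove (ii). Take $L$ large and apply (\ref{approx}) on $I_L$. After a shift by $L$, the functions $\sqrt A\,\gamma f_j$ define finitely many cells on $[0,L+e^L]$. Their total contribution is at most $P_M$ pointwise. By (\ref{tail}), for small $\eta$ their mass is at least $1-\epsilon$, where $\epsilon=e^{-ce^L}$. By the Cauchy--Schwarz inequality, the first moment of their contribution is $\mu+O(\sqrt\epsilon)$.

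To fix the mean, we add two cells with constant $\rho$, on $[0,\mu/2]$ and on $[0,\mu+5]$. For constant $\rho$ on $[0,b]$, the normalized contribution has mean between $b-4$ and $b$, because $b-X_+$ and $X_-$ are truncated exponentials of mean at most $2$. The means of the two cells therefore satisfy $\mu_-<\mu<\mu_+$. Their normalized contributions are bounded and compactly supported, hence at most $CP_M$.

Let $p=\epsilon^{1/3}$ and $\theta\in[0,1]$. Give these two cells the masses $(1-\theta)p$ and $\theta p$, and scale the others down to total mass $1-p$. The resulting law is at most $(1+Cp)P_M$, and its mean is
\[
\mu+p\,[\theta\mu_++(1-\theta)\mu_--\mu]+O(\sqrt\epsilon).
\]
For large $L$, this is below $\mu$ at $\theta=0$ and above $\mu$ at $\theta=1$.

It remains to supply an ergodic dynamics. Inside cell $j$, let the energy diffuse according to
\begin{equation}
dX=\mathcal D\,\big[(\ln\rho_j)'(X)-\tfrac12\big]\,dt+\sqrt{2\mathcal D}\,dW_t ,
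\end{equation}
with reflecting ends. In addition, let the state be redrawn from $\pi_2$ at a rate $r>0$. Both mechanisms obey detailed balance, and the second makes the process ergodic. Its kernel is $e^{-rt}$ times the diffusion kernel plus $(1-e^{-rt})\pi_2$.

The coefficients are smooth on compact intervals, so as $\mathcal D\to\infty$ each diffusion kernel at time $t$ converges uniformly to the equilibrium density of its cell. As $\mathcal D\to\infty$ and $r\to0$, the density of $\Sigma$ thus converges to the law above, uniformly in $\Sigma$ and $\theta$. All these densities live on one compact set, on which $P_M$ is bounded away from zero. Hence, for suitable finite $\mathcal D$ and positive $r$, we still have $P\leq(1+Cp)P_M$ for all $\theta$, and the means at $\theta=0,1$ still lie on opposite sides of $\mu$.

By continuity, some $\theta\in(0,1)$ gives mean exactly $\mu$. For this process, (\ref{KL}) gives $\delta\leq Cp\leq e^{-ce^L}$. The bound on the average of $|x|$ under $q$ gives $K\leq L+C$. Choosing $L=K_*-C$ proves (\ref{main2}).

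{\bf \emph{Application to a quantum ladder -}} To prove (\ref{main3}) we must repair the truncation error exactly. A two-level cell can supply missing weight at any pair $\pm\Sigma$, but it also adds weight at $\Sigma=0$. We therefore first set aside some probability at the origin. To obtain the optimal energy, this reserve must be at least $e^{-C/a}$.

\emph{The reserve.} Let $N=\lceil17/a\rceil$. Define the Fej\'er polynomial $Q$, of degree $N-1$, by $Q(\cos^2\theta)=[\sin N\theta/(N\sin\theta)]^2$. The Chebyshev recurrence bounds its coefficients in modulus by $(1+\sqrt2)^{2N}\leq6^N$. Put
\[
F(\Sigma)=Q(e^{-\Sigma^2/4})\int_1^2e^{-U\Sigma^2/4}dU .
\]
Since $Q(1)=1$ and $0\leq Q(z)\leq1/[N^2(1-z)]$ on $[0,1)$, we have $F(0)=1$ and $0\leq F(\Sigma)\leq4/(N\Sigma)^2$. Hence
\begin{equation}
\label{F}
\sum_{n\neq0}F(na)\leq\frac{4\pi^2}{3\cdot17^2}<\frac1{20}.
\end{equation}
Expanding $Q$ writes $F$ as a signed mixture of the functions $e^{-U\Sigma^2/4}$, with a density supported in $[1,N+1]$ and bounded by $6^N$. Take $\epsilon=2^{-\lambda}6^{-N}e^{-\pi^2(N+1)/4}$. By (\ref{nulower}), $\tilde\kappa=\kappa-\epsilon F$ is still a positive mixture, with an atom at $U=0$. It thus has the approximation property.

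Inserting $\kappa=\tilde\kappa+\epsilon F$ in (\ref{factor}) splits the maximal distribution on $a\mathbb Z$ as $P_M=\tilde P+P_F$, with $\tilde P>0$ and $P_F\geq0$. Since $\lambda>1$, we have $P_F(\Sigma)+P_F(-\Sigma)\leq2\epsilon F(\Sigma)/Z$. Therefore
\begin{equation}
\label{reserve}
\epsilon_0:=P_F(0)=\frac{\epsilon}{Z}\geq e^{-C/a},\qquad \sum_{\Sigma\neq0}P_F(\Sigma)\leq\frac{\epsilon_0}{20}.
\end{equation}

\emph{The cells.} By (\ref{gumbel}), $\tilde P$ is the image under $x-y$ of the following weight on $(a\mathbb Z)^2$:
\[
\tilde q(x,y)=A\,e^{(x-y)/2}\tilde\kappa(x-y)\int_0^a\gamma(x+z)\gamma(y+z)\,dz .
\]
Here $A\leq Ca$, so
\[
\tilde q\leq Ca^2\exp\Big[-\frac{\lambda-1}{2}x-\frac{\lambda+1}{2}y-e^{-a_0}(e^{-x}+e^{-y})\Big].
\]
Consequently $\tilde q$ obeys (\ref{tail}) and $\sum|x|\,\tilde q\leq C$, uniformly in $a$. By (\ref{reserve}), we can choose $L\in a\mathbb Z$ with
\begin{equation}
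\label{L}
0\leq L\leq\ln(1/a)+C
\end{equation}
so that the weight of $\tilde q$ outside $I_L^2$ is less than $\epsilon_0/20$.

On the finite set $I_L\cap a\mathbb Z$, apply (\ref{approx}) to $\tilde\kappa$, replace the $z$ integral by a Riemann sum, scale down slightly, and shift by $L$. This gives finitely many \emph{main cells}. Their total contribution $P_*$ satisfies $P_*<\tilde P$ everywhere and $\sum(\tilde P-P_*)\leq\epsilon_0/20$. The remainder $R=P_M-P_*$ is strictly positive, obeys (\ref{DFT}), and satisfies
\begin{equation}
\label{R}
R(0)\geq\epsilon_0,\qquad\sum_{\Sigma\neq0}R(\Sigma)\leq\epsilon_0/10 .
\end{equation}

For each $n\geq1$, add a two-level cell on $\{na,2na\}$, with $\rho^2=3R(na)e^{-na/2}$ on both levels. It contributes $3R(\pm na)$ at $\pm na$ and $2\rho^2\leq3[R(na)+R(-na)]$ at zero. By (\ref{R}), these cells have total mass at most $6\epsilon_0/10$, while the main cells have mass at most $1-\epsilon_0$. Put the remaining mass in a one-level cell at $X=0$. The mean initial value of $X$ is at most $L+C$, because the two-level cells add at most $12\sum|\Sigma|P_M(\Sigma)\leq C$ to it.

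\emph{Integer degeneracies.} Give level $x$ of cell $j$ the energy $E=x/(\beta_2-\beta_1)$ and the degeneracy $\lceil\Omega\,w_j(x)e^{\beta_1E}\rceil$, with $\Omega$ large. Before normalization, this raises each $w_j(x)$ by at most $e^{-\beta_1E}/\Omega$. The sum of $(1+x)e^{-\beta_1E}$ over all levels of all cells is finite. As $\Omega\to\infty$, the normalization therefore tends to one, and $K$ and the contributions of the main cells tend to their previous values.

Let $P_j$ be the contribution of cell $j$ after rounding. A two-level cell with initial weights $w_{\rm low}$ and $w_{\rm up}$ contributes $(1/w_{\rm up}+e^{-na}/w_{\rm low})^{-1}$ at $na$, which increases with both weights. For large $\Omega$, all two-level cells thus satisfy $P_j(na)\geq\frac52R(na)$ simultaneously.

\emph{The rates.} Number the cells, and let $B_m$ be the union of the first $m$. Attach independent Poisson clocks of rate $\Gamma_j$ to cell $j$ and of rate $r_m>0$ to $B_m$, with $\sum_mr_m<\infty$. When the clock of a set rings and the state lies in that set, redraw the state from $\pi_2$ conditioned on the set. This is an irreducible Pauli master equation with detailed balance. It describes the populations of a Lindblad equation with one jump operator per transition.

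Consider a trajectory starting in cell $j$. Suppose that some clock $B_m$ with $m\geq j$ rings before time $t$, and take the largest such $m$. The final state then has the law $\pi_2(\cdot|B_m)$, because that law is invariant under all later redraws. Otherwise, which has probability $u_j=\exp(-t\sum_{m\geq j}r_m)$, the state stays in its cell. For $\Sigma\neq0$ we get
\begin{equation}
\label{exact}
P(\Sigma)=\sum_ju_j\big(1-e^{-\Gamma_jt}\big)P_j(\Sigma)+\sum_mV_m(\Sigma).
\end{equation}
Here $V_m\geq0$ has mass at most $r_mt$, does not depend on the $\Gamma_j$, and is supported on the finitely many level differences within $B_m$.

Since $R>0$, we can take the $r_m$ so small that $V_m\leq2^{-m}R/4$ and that all $u_j$ are as close to one as we wish, in particular $u_j\geq4/5$. Take also $\Omega$ and the rates of the main cells large. Then the main cells and the $V_m$ together differ from $P_*$ by less than $R/2$ at every $\Sigma\neq0$.

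The weight still missing from $P_M(na)$ now lies between $R(na)/2$ and $3R(na)/2$. Only one two-level cell contributes at $na$, and it has $u_jP_j(na)\geq2R(na)$. By (\ref{exact}), a rate $\Gamma_j\in(0,t^{-1}\ln4]$ for this cell gives $P(na)=P_M(na)$ exactly. This can be done for each $n\geq1$ separately. The DFT extends the equality to $n\leq-1$, and normalization extends it to $n=0$. The rates are bounded, and (\ref{L}) gives $K\leq\ln(1/a)+C$. This completes the proof of (iii).

{\bf \emph{Comparison with swap engines -}} The composite engine of Ref.~\cite{Salazar} does not provide an earlier case of exact saturation. Swapping two thermal qubits with energies $\pm\epsilon_A$ and $\pm\epsilon_B$ produces $\Sigma=0$ from two initial states, and each nonzero value from one. As a result, $\hat P(\Sigma)=e^{-\Sigma/2}P(\Sigma)$ is larger at zero than at the other two points by the factor $2\cosh(\beta_1\epsilon_A+\beta_2\epsilon_B)$. This factor is missing there.

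A single engine is still maximal, since the DFT and the mean determine a three-point law. For the two independent engines considered there, with supports $\{0,\pm2b\}$ and $\{0,\pm3b\}$, one has $\hat P(b)=\hat P(5b)$. In (\ref{maximal}) this forces $\lambda=0$ and hence a constant $\hat P$, whereas in fact $\hat P(0)\geq4\hat P(b)$. The information bound itself is unaffected.

{\bf \emph{Conclusions -}} For Markovian relaxation with detailed balance and a spectrum bounded from below, the approach to the information bound is limited by the mean energy. At fixed mean entropy production, the optimal cost is $K=\ln\ln(1/\delta)+O(1)$ for a deficit $\delta\to0$ on the line, and $K=\ln(1/a)+O(1)$ for exact saturation on a lattice of spacing $a\to0$. The lower bounds follow from the inequality (\ref{energy}), which involves only the mean energy and the heat distribution. The matching constructions follow from the factorization (\ref{factor}).

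Our examples use designed densities of states and cells that mix slowly with one another. We have not decided whether a system that thermalizes completely can approach the continuous bound at fixed mean, nor have we found the optimal constant multiplying $e^K$. Dynamics whose detailed balance involves momentum reversal lie outside our assumptions, since the function $G$ need not be positive for them.

\end{document}
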